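# The Value of Re-Planning Epsilon-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems often learn about new items by showing a random item to a fraction of their users. Che, Ceylan, McInerney and Kallus choose this fraction by minimizing Bayesian regret, either once in advance or after every batch through model-predictive control (MPC). We ask how much regret any form of re-planning can save in the Gaussian model that these methods optimize. Without user features this is a classical problem, and adaptivity reduces regret by an unbounded factor. We show that personalization changes the answer. With $K$ items and rotation-invariant user embeddings of dimension $d\ge6$, no adaptive choice of exploration rates saves more than a fraction $0.27/(d(K-1)-2)+7/d^2$ of the regret of the best fixed schedule. This holds for every horizon, traffic pattern and noise level. As $d\to\infty$, the largest possible saving is asymptotic to $0.2605\ldots/(d(K-1))$, and MPC approaches it with three batches. Under continuous monitoring we find the largest saving exactly for every $d\ge2$ and every $K$. For general embeddings we bound the saving by the correlation between two random users.

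## 1. Introduction

A platform that launches new items must collect data before it can personalize them. A common method is *uniform exploration*: in period $t$, a fraction $\varepsilon_t$ of users receives a random item, and the others receive the item that currently looks best for them. Che et al. [4] derive a tractable model of the Bayesian regret of such a policy and use it in two ways:

- **Planner** optimizes the whole schedule $\varepsilon_{1:T}$ before seeing any rewards.
- **MPC** solves the same problem again after each batch, starting from the current posterior.

Re-planning is known to be no worse than a static plan [5]. It also requires the platform to maintain a posterior and an optimizer throughout the launch. It is therefore natural to ask how large the benefit can be.

Sequential analysis suggests that it can be very large. With two items, $n$ users and no features, the best fixed sample size has Bayesian regret of order $\sqrt n$, whereas the best stopping rule has regret of order $\log^2 n$ [6, 13]. In that problem a single unknown gap determines how much exploration is needed. A personalized policy faces a different gap for every user, but has one exploration rate for all of them. The cost and benefit of exploring are then population averages, which the prior already predicts well.

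We turn this observation into sharp bounds. Our contributions are as follows:

- We solve the planning problem. The best fixed schedule is explore-then-commit (ETC), and its budget can be found by bisection (Proposition 2).
- For rotation-invariant embeddings, we bound the saving of *every* adaptive schedule, uniformly over horizons and batch sizes. We also find the sharp leading constant (Theorem 6).
- Under continuous monitoring, we compute the largest saving exactly. For two items it is a ratio of Gamma functions, equal to $1-\sqrt{2/\pi}$ when $d=2$ (Theorem 7).
- For general embeddings and prior covariances, we bound the saving by a two-user correlation statistic. The bound is tight in this statistic up to a logarithm (Theorem 8).

All results concern the model used for planning in [4], with a correctly specified, centered prior that is the same for every item.

Section 2 reviews related work and Section 3 defines the model. Section 4 decomposes regret one sample at a time. Section 5 states the main theorems, Section 6 evaluates them numerically, and Section 7 concludes. Proofs are in the Appendix.

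## 2. Related Work

**Optimization-based exploration.** We use the objective and posterior dynamics of [4], which build on the batch-limit framework of [5]. The guarantee in [5] is that re-solving does at least as well as a static design. We bound the improvement from above, for all adaptive policies at once. We know of no earlier bound of this kind for exploration rates with user features.

**Fixed and sequential sample sizes.** The case $d=1$, $K=2$ is the clinical-trial model of Anscombe [1] and Colton [7]. Its sequential solution is studied in [6, 11, 13], and its fixed-size solution underlies test-and-roll experiments [9]. Kawato and Sakaguchi [12] characterize admissible fixed sample sizes, including with covariates. Garivier et al. [10] compare fixed and sequential ETC in frequentist two-armed bandits.

**Adaptivity gaps.** Our question asks for an adaptivity gap in the sense of [8]. Optimizing each sample separately is a relaxation in the spirit of [3]. The long-horizon limit in Theorem 7 follows the balancing argument for Bayesian sequential estimation in [2]. The main work here is to obtain bounds at every finite horizon and for arbitrary batches.

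## 3. Setting

There are $K\ge2$ items and $T$ periods. In period $t$, $n_t>0$ users arrive. We treat user counts as real numbers and write $N_t=n_1+\dots+n_t$, $N_0=0$ and $n=N_T$. User embeddings $X\in\mathbb R^d\setminus\{0\}$ are iid, with $\mathbb E[XX^\top]$ finite and positive definite. Item $a$ yields reward $X^\top\theta_a$ plus Gaussian noise of variance $s^2$. The $\theta_a$ are iid $N(0,\Sigma)$ with $\Sigma\succ0$.

As in the planning problem of [4], only the explore group updates the posterior, and each explore sample adds the population design matrix $\mathcal I=s^{-2}K^{-1}\mathbb E[XX^\top]$ to the precision of every item. Let $\beta(u)\in\mathbb R^{d\times K}$ be the posterior mean after $u$ explore samples. It is a continuous centered Gaussian process with independent increments and $\beta(\infty)=\theta$. Its columns are independent, each with covariance
$$C(u)=\Sigma-(\Sigma^{-1}+u\mathcal I)^{-1}.$$
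Let $(\mathcal F_u)$ be its filtration.

For $y\in\mathbb R^K$ put $h(y)=\max_a y_a-K^{-1}\sum_a y_a$. The advantage of greedy over uniform assignment is
$$Z(\beta)=\mathbb E_X\,h(\beta^\top X),\qquad Z_u=Z(\beta(u)),\qquad V(u)=\mathbb E Z_u .$$
Since $Z$ is convex and nonnegative, $Z_u$ is a nonnegative submartingale.

An *adaptive schedule* starts from $m_1=0$, chooses an $\mathcal F_{m_t}$-measurable rate $\varepsilon_t\in[0,1]$, and sets $m_{t+1}=m_t+\varepsilon_tn_t$. Its Bayesian regret is
$$J=nV(\infty)-\sum_{t=1}^T\mathbb E\big[(1-\varepsilon_t)n_tZ_{m_t}\big].\tag{1}$$
For deterministic rates, (1) is the objective $\overline J_1$ of [4].

Let $J^{\rm plan}$ and $J^{\rm ad}$ be the infima of (1) over deterministic and adaptive schedules. We study the *saving*
$$S=1-J^{\rm ad}/J^{\rm plan}.$$
MPC is an adaptive schedule, so $S$ bounds its relative improvement over Planner.

We also consider *continuous monitoring*. There the platform explores until a stopping time $M\le n$ and has regret $nV(\infty)-\mathbb E[(n-M)Z_M]$. A fixed plan is a constant $M$, and $S$ is defined in the same way.

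## 4. Marginal Analysis of Bayesian Regret

We first record that exploration has diminishing returns.

**Lemma 1.** *The function $V$ is smooth, increasing and strictly concave on $(0,\infty)$, with $V(0)=0$. The function $L=V(\infty)-V$ is log-convex.*

For $u\in(N_{j-1},N_j]$, write $\underline u=N_{j-1}$ and $\overline u=N_j$. Suppose that sample $u$ is collected as early as possible. It then displaces a greedy assignment based on $\underline u$ samples, and it informs $n-\overline u$ later users. Its expected cost and benefit are
$$c(u)=V(\underline u),\qquad b(u)=(n-\overline u)V'(u).$$
The cost is nondecreasing and the benefit is nonincreasing. On $(N_1,N_{T-1}]$ both are positive, and
$$\ell(u)=\log\big(c(u)/b(u)\big)$$
is strictly increasing, with $\ell'=-V''/V'$ inside each batch.

An adaptive schedule sees random versions of these two quantities. To define the random benefit we use a regularity condition, which we verify in each application.

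**Assumption 1.** *There is an adapted process $D_u\ge0$ such that $Z_u-\int_0^uD_y\,dy$ is a martingale.*

We write $z_u=Z_u/V(u)$ and $q_u=D_u/V'(u)$. Both have mean one.

**Proposition 2.**

*(a) We have $J^{\rm plan}=nV(\infty)-\int_0^n(b-c)^+du$. This is attained by ETC with budget $\sup\{u:b(u)>c(u)\}$, where $\sup\emptyset=0$.*

*(b) Suppose Assumption 1 holds. Let $\mathrm{ex}(u)$ be an upper bound on*
$$\mathbb E\big[\mathbf 1_E\,(b(u)q_u-Z_\sigma)\big]-(b(u)-c(u))^+\tag{2}$$
*over all stopping times $\sigma$ with values in $\{\underline u,u\}$ and all $E\in\mathcal F_\sigma$. Then*
$$J^{\rm plan}-J^{\rm ad}\le\int_{(N_1,N_{T-1}]}\mathrm{ex}(u)\,du .$$

See the Appendix for the proofs. Part (b) replaces the dynamic program by a separate decision for each sample: collect it on time, collect it late, or skip it.

## 5. The Value of Re-Planning

Our sharp results require a symmetry condition.

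**Assumption 2.** *The law of $\Sigma^{1/2}X$ is rotation invariant.*

Under Assumption 2 we may change coordinates so that $\Sigma=I$, and rescale user counts so that $\mathcal I=I$. We also rescale rewards so that $V(\infty)=1$. None of this changes $S$. Then
$$V(u)=v(u):=\sqrt{u/(1+u)},$$
and $\beta(u)$ is a standard Brownian motion in $\mathbb R^{d\times K}$ evaluated at time $v(u)^2$. The function $Z(\beta)$ is proportional to the mean width of the convex hull of the columns of $\beta$. Define
$$p=d(K-1),\qquad r_k=\frac{\Gamma(k/2)}{\sqrt{\Gamma(\frac{k-1}2)\Gamma(\frac{k+1}2)}},$$
$$g(v)=\frac{2v(1+v)}{(1+3v^2)(3+v)},\qquad g_\star=\max_{0\le v\le1}g(v)=0.2605\ldots$$

Let $G$ be a standard Gaussian $d\times K$ matrix. Let $R\sim\chi_p$ be its Frobenius norm after the average column is subtracted from every column, and put $Y=(R^2-p)/(2p)$.

**Lemma 3.** *Suppose Assumption 2 holds and $d\ge2$. Then Assumption 1 holds, and $(z_u,q_u)$ is the pair $(Z,\Delta Z)$ evaluated at $\beta(u)/v(u)$. In particular, it has the law of $(z,q):=(Z(G),\Delta Z(G))$. Moreover:*

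*(a) $r_d\le\mathbb E\sqrt{zq}\le r_p$.*

*(b) If $d\ge6$, then $\mathbb E(z-1-Y)^2+\mathbb E(q-1+Y)^2\le\dfrac{21}{4d(d+2)}$.*

To first order, the cost and benefit of a sample thus depend on the data only through the overall spread $Y$ of the item estimates. This statistic has variance $1/(2p)$.

The next lemma controls the option of delaying a sample until it is cheap. The option is worth no more than a small independent perturbation of the cost.

**Lemma 4.** *Suppose Assumption 2 holds and $d\ge3$. Let $W=\frac{d-1}{d-2}U^{1/(d-2)}$, where $U$ is uniform on $(0,1)$ and independent of $z$. Then $\mathbb EW=1$ and $\operatorname{Var}W=1/(d(d-2))$. For every $\lambda\ge0$, $y>0$ and bounded stopping time $\sigma\ge y$,*
$$\mathbb E(\lambda-Z_\sigma)^+\le\mathbb E\big(\lambda-v(y)zW\big)^+ .$$

Finally, we show that few samples are close decisions, relative to the total regret. Under continuous monitoring we use $c=v$ and $b=(n-u)v'$ on $(0,n)$.

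**Lemma 5.** *Suppose Assumption 2 holds. Wherever $\ell'$ is defined,*
$$\frac{\sqrt{bc}}{\ell'}\le\min\big\{0.27,\ g_\star e^{3|\ell|/2}\big\}\,J^{\rm plan}.$$
*Under continuous monitoring, $\sqrt{bc}/\ell'\le J^{\rm plan}/4$.*

These lemmas give our main result.

**Theorem 6.** *Suppose Assumption 2 holds and $d\ge6$. For every $K$, $T$, $n_{1:T}$ and noise level,*
$$S\le\frac{0.27}{d(K-1)-2}+\frac7{d^2}.$$
*For fixed $K$, as $d\to\infty$,*
$$\sup_{T,\,n_{1:T}}S=\frac{g_\star+o(1)}{d(K-1)} .$$
*The same asymptotic formula holds for the largest relative improvement of MPC over Planner, even when $T=3$.*

Under continuous monitoring the answer is exact in every dimension $d\ge2$.

**Theorem 7.** *Suppose Assumption 2 holds and $d\ge2$. Under continuous monitoring,*
$$\sup_nS=\lim_{n\to\infty}S=1-\mathbb E\sqrt{Z(G)\,\Delta Z(G)}\ \in\ [\,1-r_p,\ 1-r_d\,].$$
*The largest value over $K$ is therefore $1-r_d$, attained at $K=2$. With arbitrary batches, $J^{\rm plan}\le(1+1/r_d)J^{\rm ad}$.*

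We now drop Assumption 2. Some condition is necessary, because embeddings confined to a line reproduce Anscombe's problem. Let $f_x(u)=\sqrt{x^\top C(u)x}$. For independent users $X,X'$, the correlation between their estimated rewards is
$$\rho_u=\frac{X^\top C(u)X'}{f_X(u)f_{X'}(u)} .$$
Define
$$\kappa=\sup_{u>0}\ \max_{w\in\{f,\ \partial_uf\}}\ \frac{\mathbb E\big[w_X(u)\,w_{X'}(u)\,\rho_u^2/(1-|\rho_u|)\big]}{(\mathbb E\,w_X(u))^2}.$$

**Theorem 8.** *There is an absolute constant $C_0$ such that, for every embedding distribution and prior covariance with $\kappa<\infty$, and for all $K$, $T$ and $n_{1:T}$,*
$$S\le C_0\,\kappa\log(e+1/\kappa).$$

Under Assumption 2 with $d\ge4$, we have $\rho_u^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, so $1/d\le\kappa\le2/(d-3)$. Theorem 6 with $K=2$ then shows that Theorem 8 is tight up to the logarithm. See the Appendix for all proofs.

## 6. Numerical Illustration

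**Low dimensions.** The table gives the exact largest saving $1-r_d$ under continuous monitoring. The entry for $d=1$ is the classical one [6, 13].

| $d$ | 1 | 2 | 3 | 4 | 8 | 128 |
|---|---|---|---|---|---|---|
| $\sup S$ | 100% | 20.2% | 11.4% | 7.9% | 3.5% | 0.20% |

**The benchmark of [4].** The experiments in [4] use $d=128$. We compare Theorem 6 with the largest improvement of MPC over Planner in their Table 1.

| $K$ | 5 | 10 | 15 |
|---|---|---|---|
| Upper bound from Theorem 6 | 0.096% | 0.067% | 0.058% |
| Largest improvement in [4] | 35% | 38% | 32% |

The two rows do not conflict. Those experiments use a misspecified prior, embeddings fitted to real data, random designs and batch sizes, and approximate optimization. The comparison shows that gains of this size must come from such departures from the isotropic model. We have not run experiments to determine which departure matters most.

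## 7. Conclusion

When users are diverse and the prior is correct, adapting the rate of uniform exploration has little value. An ETC budget chosen in advance is within a factor $1+O(1/d)$ of the best adaptive schedule, and in the rotation-invariant case we have identified the sharp constant.

Our results do not cover empirical design matrices, minimum exploration rates or learning from greedy data. They also give no bound for embedding distributions with atoms, for which $\kappa=\infty$. The constant in Theorem 8 is not optimized, and we do not know whether its logarithm is needed. Section 6 suggests studying re-planning as a way to correct a misspecified prior.

## A. Appendix

Write $h=\sum_kh_k$ for the Hermite expansion of $h$ under the standard Gaussian law on $\mathbb R^K$. The constant $h_0$ is the expected maximum of $K$ standard normals. It equals $1/\sqrt\pi$ for $K=2$ and is at least $3/(2\sqrt\pi)$ for $K\ge3$. Also $h_1=0$, because $\mathbb E\nabla h=0$. The even part of $h$ is half the range. Computing the squared gradients of $h$ and of its even part gives
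$$\sum_kk\|h_k\|^2=1-\frac1K,\qquad\sum_{k\text{ even}}k\|h_k\|^2=\frac12 .\tag{3}$$
If $y,y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
$$\mathbb E[h_k(y)h_l(y')]=\mathbf 1\{k=l\}\,\rho^k\|h_k\|^2.\tag{4}$$

### Proof of Lemma 1

We have $V=h_0\mathbb Ef_X$. Diagonalizing $\Sigma^{1/2}\mathcal I\Sigma^{1/2}$, with eigenvalues $\lambda_i>0$, expresses $f_x(u)^2$ as a nonnegative combination of the functions $\lambda_iu/(1+\lambda_iu)$. These are Bernstein functions. That class is closed under mixtures and composition, and it contains the square root [14, Ch. 3].

Hence $V$ is a bounded nonconstant Bernstein function. So $L$ is the Laplace transform of a nonzero positive measure on $(0,\infty)$, which gives all the claims. ∎

### Proof of Proposition 2

Fix an adaptive schedule and suppose Assumption 1 holds. Let $E_u=\{u\le m_{T+1}\}$. On $E_u$, let $\tau(u)$ be the period $t$ with $m_t<u\le m_{t+1}$. Optional stopping gives $\mathbb EZ_{m_t}=\mathbb E\int_0^{m_t}D_u\,du$. Also $\sum_tn_t\mathbf 1\{u\le m_t\}=(n-N_{\tau(u)})\mathbf 1_{E_u}$. Thus (1) becomes
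$$J=nV(\infty)-\int_0^n\mathbb E\Big[\mathbf 1_{E_u}\big((n-N_{\tau(u)})D_u-Z_{m_{\tau(u)}}\big)\Big]du.\tag{5}$$

Since $m_{t+1}\le N_t$, we have $N_{\tau(u)}\ge\overline u$. Set $\sigma_u=\min(u,N_{\tau(u)-1})$ on $E_u$, and $\sigma_u=u$ otherwise. Then $\sigma_u\in\{\underline u,u\}$. The event $\{\tau(u)=t\}$ belongs to $\mathcal F_{m_t}$, and on it $m_t\le\min(u,N_{t-1})$. Hence $\sigma_u$ is a stopping time and $E_u\in\mathcal F_{\sigma_u}$.

We make two replacements in the integral in (5). First replace $Z_{m_{\tau(u)}}$ by $Z_{\sigma_u}$. At most $n_t$ samples are collected in period $t$. By optional stopping, the integral therefore decreases by at most
$$\sum_t\mathbb E\Big[n_t\int_{m_t}^{\min(m_{t+1},N_{t-1})}D_y\,dy\Big].\tag{6}$$
Next replace $N_{\tau(u)}$ by $\overline u$. Each $y$ in the $t$-th integral in (6) has $\tau(y)=t$ and $\overline y\le N_{t-1}$, so $N_{\tau(y)}-\overline y\ge n_t$. This replacement therefore increases the integral by at least (6). Consequently
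$$J\ge nV(\infty)-\int_0^n\mathbb E\big[\mathbf 1_{E_u}(b(u)q_u-Z_{\sigma_u})\big]du.\tag{7}$$

For a deterministic schedule, the same calculation applies with $(V,V')$ in place of $(Z,D)$ and does not need Assumption 1. Since $V(\sigma_u)\ge c(u)$, it gives $J\ge nV(\infty)-\int(b-c)^+$. The set $\{b>c\}$ is an initial interval, and (5) shows that ETC on this interval attains the bound. This proves (a).

Part (b) follows from (a) and (7), because (2) is nonpositive when $c=0$ or $b=0$. ∎

### Proof of Lemma 3

*The drift.* We have $Z(\theta)=h_0^{-1}\mathbb E_x\max_ax^\top\theta_a$, with $x$ uniform on the unit sphere. For items $i<j$, let $l_{ij}=|\theta_i-\theta_j|$. Let $\alpha_{ij}$ be the probability that both $i$ and $j$ are optimal for a uniform unit vector orthogonal to $\theta_i-\theta_j$. For almost every $\theta$, this is the external angle of $[\theta_i,\theta_j]$ if that segment is an edge of the convex hull, and zero otherwise.

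The mean width of a polytope is proportional to the sum over its edges of length times external angle [15, Ch. 4]. This gives the first of the formulas
$$Z\propto\sum_{i<j}\alpha_{ij}l_{ij},\qquad\Delta Z\propto\sum_{i<j}\alpha_{ij}/l_{ij}.\tag{8}$$
For the second, the distributional Laplacian in $\theta$ of $\max_ax^\top\theta_a$ is
$$2\sum_{i<j}\delta\big(x^\top(\theta_i-\theta_j)\big)\mathbf 1\{i,j\text{ optimal}\}.$$
We average over $x$ using the coarea formula. The density of $x^\top(\theta_i-\theta_j)$ at zero is a constant divided by $l_{ij}$, which gives (8).

For $d\ge2$, $\Delta Z$ is thus a nonnegative locally integrable function. The heat-semigroup identity $P_tZ-Z=\frac12\int_0^tP_y\Delta Z\,dy$ gives Assumption 1 with $D_u=vv'\Delta Z(\beta(u))$. Since $Z$ and $\Delta Z$ are homogeneous of degrees $1$ and $-1$, the formula for $(z_u,q_u)$ follows.

*Part (a).* Under the Gaussian law, $l_{ij}$ is distributed as $l=\sqrt2\chi_d$. It is independent of $\alpha_{ij}$, which depends only on the direction of $\theta_i-\theta_j$, on $\theta_i+\theta_j$ and on the other columns. Let $\alpha=\sum\alpha_{ij}$. Normalizing (8) by $\mathbb Ez=\mathbb Eq=1$ and applying Cauchy–Schwarz gives
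$$\sqrt{zq}\ge\frac{\alpha}{\mathbb E\alpha}\,(\mathbb El\,\mathbb El^{-1})^{-1/2}=\frac{\alpha}{\mathbb E\alpha}\,r_d .$$
This proves the lower bound.

Adding a common vector to all columns leaves $Z$ unchanged. By homogeneity,
$$z=\frac{R}{\mathbb ER}\,\zeta,\qquad q=\frac{R^{-1}}{\mathbb ER^{-1}}\,\xi,\tag{9}$$
where $(\zeta,\xi)$ is independent of $R$ and $\mathbb E\zeta=\mathbb E\xi=1$. Hence $\mathbb E\sqrt{zq}=r_p\,\mathbb E\sqrt{\zeta\xi}\le r_p$.

*Part (b).* Let $\rho$ be the inner product of two independent uniform unit vectors. By (4), the degree-$k$ Hermite component of $z$ has squared norm $\|h_k\|^2\mathbb E\rho^k/h_0^2$, which vanishes for odd $k$. Euler's identity gives $\Delta Z=(\Delta-\theta\cdot\nabla)Z+Z$. So the degree-$k$ component of $q$ is $1-k$ times that of $z$. Here $q\in L^2$ by (8).

The degree-two component of $z$ is invariant under rotations, permutations of the items and common translations. It is therefore a multiple of $R^2-p$. Gaussian integration by parts gives $\mathbb E[z(R^2-p)]=\mathbb E[G\cdot\nabla Z(G)]=1$, so this component is $Y$.

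Comparing norms gives $2\|h_2\|^2/h_0^2=1/(K-1)$. By (3),
$$\sum_{k\ge4\text{ even}}\frac{k\|h_k\|^2}{h_0^2}=\frac1{2h_0^2}-\frac1{K-1}\le\max\Big\{\frac\pi2-1,\frac{2\pi}9\Big\}<0.7 .$$
We have $\mathbb E\rho^4=3/(d(d+2))$ and $\mathbb E\rho^{k+2}=\frac{k+1}{k+d}\mathbb E\rho^k$. For $d\ge6$, the sequence $(k-1)^2\mathbb E\rho^k/k$ decreases over even $k\ge4$, because
$$(k+2)(k-1)^2(k+6)-k(k+1)^3=3k^3-6k^2-17k+12>0 .$$
The sequence $\mathbb E\rho^k/k$ also decreases. The sum in (b) is therefore at most $0.7(\frac14+\frac94)\mathbb E\rho^4=21/(4d(d+2))$. ∎

### Proof of Lemma 4

The moments of $W$ follow by integration. For $\epsilon>0$, smooth $Z$ by setting
$$F(\theta)=h_0^{-1}\,\mathbb E_x\Big[\epsilon\log\sum_ae^{x^\top\theta_a/\epsilon}\Big].$$
This function is smooth, convex, rotation invariant and bounded away from zero. It satisfies $\langle\theta,\nabla F\rangle\le Z\le F$, and it converges uniformly to $Z$ as $\epsilon\to0$. We claim that
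$$F\,\Delta F\ge(d-1)|\nabla F|^2.\tag{10}$$

Let $H\succeq0$ be the Hessian of $F$. Let $\Omega$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j\le d$, so that $\sum\Omega^\top\Omega=(d-1)I$. Rotation invariance gives $\langle\nabla F,\Omega\theta\rangle=0$. Differentiating gives $H(\Omega\theta)=\Omega\nabla F$. Hence
$$\sum_\Omega\langle\Omega\theta,H\Omega\theta\rangle\le(d-1)F,\qquad\sum_\Omega\langle\Omega\nabla F,H\Omega\theta\rangle=(d-1)|\nabla F|^2 .$$

A combination $\sum a_\Omega\Omega$ with $\sum a_\Omega^2=1$ has squared Frobenius norm $2$. Its nonzero singular values come in equal pairs, so its operator norm is at most one. It follows that $\sum_\Omega\langle\Omega\nabla F,M\rangle^2\le|\nabla F|^2|M|^2$ for every matrix $M$. Applying this to the eigenvectors of $H$ gives
$$\sum_\Omega\langle\Omega\nabla F,H\Omega\nabla F\rangle\le|\nabla F|^2\Delta F .$$
Cauchy–Schwarz for the form $H$ now gives (10).

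By (10), $F^{2-d}$ is bounded and superharmonic, so $F(\beta(u))^{2-d}$ is a supermartingale. Let $\phi(r)=\mathbb E(\lambda-rW)^+$. Jensen's inequality gives $\phi(r)\ge(\lambda-r)^+$.

Direct integration shows that $\phi(r)=\lambda-r$ for $r\le\lambda\frac{d-2}{d-1}$. Beyond that point $\phi$ is a constant multiple of $r^{2-d}$, and the derivatives match. Thus $\phi$ is a concave nondecreasing function of $r^{2-d}$, and $\phi(F(\beta(u)))$ is a bounded supermartingale. Therefore
$$\mathbb E\big(\lambda-F(\beta(\sigma))\big)^+\le\mathbb E\,\phi(F(\beta(\sigma)))\le\mathbb E\,\phi(F(\beta(y))).$$
Letting $\epsilon\to0$ completes the proof. ∎

### Proof of Lemma 5

Let
$$P(n)=\min_{m\ge0}\{n-(n-m)v(m)\}.$$
This is $J^{\rm plan}$ under continuous monitoring. With batches, $J^{\rm plan}\ge P(n)$, because $v(m_t)\le v(m_{T+1})$. The function $P$ is concave and nondecreasing, and $P(0)=0$.

The minimizer satisfies $n=m+v(m)/v'(m)=2m^2+3m$. Writing $v=v(m)$, we obtain
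$$P(n)=m\,\frac{3+v}{1+v},\qquad\frac52-\frac{2n-P^2}{P}=\frac{3-v-v^2-v^3}{2(3+v)(1+v)^2}\ge0.\tag{11}$$
In particular, $2n\le P^2+\frac52P$, and $P(n)\sim\sqrt{2n}$ as $n\to\infty$.

Put $Q=4\sqrt{bc}/\ell'$. In both settings,
$$bc\le(n-u)v(u)v'(u)=\frac{n-u}{2(1+u)^2}.$$

*Continuous monitoring.* Here $\ell'\ge v'/v-v''/v'=(2u+1)/(u(1+u))$. Hence
$$2n\ge Q^2\Big(1+\frac1{2u}\Big)^2+2u\ge Q^2+2\sqrt2\,Q .$$
Comparing with (11) gives $Q\le P$.

*Batches, first bound.* Here $\ell'=(4u+1)/(2u(1+u))$, so $2n\ge Q^2(1+\frac1{4u})^2+2u$. Write $Q=1.08y$. Two applications of the AM–GM inequality give
$$2n-y^2\ge2y\sqrt{0.3328u+1.1664+0.1458/u}\ge\tfrac52y .$$
So $y\le P$, and $Q/4\le0.27P$.

*Batches, second bound.* Write $v=v(u)$ and $\eta=e^{-|\ell|}c/v\le1$. Since $n-u\ge n-\overline u=e^{-\ell}c/v'$, we have $n\ge\eta(u+v/v')$. Concavity of $P$ and (11) give
$$P(n)\ge\eta\,u\,\frac{3+v}{1+v}.$$
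Also $\sqrt{bc}\le e^{|\ell|/2}c$ and $1/\ell'=2u/(1+3v^2)$. Together these give $\sqrt{bc}/\ell'\le g(v)e^{3|\ell|/2}P(n)$. ∎

### Proof of Theorem 6

*Reduction to one pair of random variables.* On the probability space $(0,1)$, let $A$ be nondecreasing with the law of $zW$, and let $B$ be nonincreasing with the law of $q$. Fix $u$ and put $\lambda=\sup\min(cA,bB)$. By monotonicity, $\lambda$ lies between $cA$ and $bB$ at every point. For $\sigma$ and $E$ as in (2), Lemma 4 gives
$$\begin{aligned}\mathbb E[\mathbf 1_E(bq_u-Z_\sigma)]&\le\mathbb E(bq_u-\lambda)^++\mathbb E(\lambda-Z_\sigma)^+\\&\le\mathbb E(bB-\lambda)^++\mathbb E(\lambda-cA)^+=\mathbb E(bB-cA)^+ .\end{aligned}$$
We may therefore take $\mathrm{ex}(u)=\sqrt{bc}\;\omega(\ell(u))$, where
$$\omega(y)=\mathbb E\big(e^{-y/2}B-e^{y/2}A\big)^+-\big(e^{-y/2}-e^{y/2}\big)^+ .$$
Since $\mathbb EA=\mathbb EB=1$, for $y<0$ we have $\omega(y)=\mathbb E(e^{y/2}A-e^{-y/2}B)^+$. Integrating over each half-line gives
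$$\int_{\mathbb R}\omega=2\,\mathbb E(\sqrt A-\sqrt B)^2=4\big(1-\mathbb E\sqrt{AB}\big).\tag{12}$$
Proposition 2, Lemma 5 and the substitution $y=\ell(u)$ now yield
$$S\le\int_{\mathbb R}\min\{0.27,\ g_\star e^{3|y|/2}\}\,\omega(y)\,dy.\tag{13}$$

*The explicit bound.* For a nonnegative variable $M$ of mean one, let
$$\mathcal H(M)=1-\mathbb E\sqrt M=\tfrac12\mathbb E(\sqrt M-1)^2\le\tfrac12\operatorname{Var}M .$$
This quantity is subadditive over independent products, and $1-\mathbb E\sqrt{AB}\le2\mathcal H(A)+2\mathcal H(B)$.

For the two radial factors in (9),
$$\mathbb E\sqrt{R^{\pm1}/\mathbb ER^{\pm1}}=\frac{\Gamma(\frac p2\pm\frac14)}{\sqrt{\Gamma(\frac p2)\Gamma(\frac p2\pm\frac12)}}\ge\exp\Big(-\frac1{16(p-2)}\Big),$$
where we used $(\log\Gamma)''(y)\le1/(y-\frac12)$.

For the angular factors, $Y$ is a function of $R$, so
$$\operatorname{Var}\zeta\le\mathbb E(z-\mathbb E[z\mid R])^2\le\mathbb E(z-1-Y)^2 .$$
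Likewise $\operatorname{Var}\xi\le\mathbb E(q-1+Y)^2$. Lemmas 3 and 4 then give
$$\int_{\mathbb R}\omega\le\frac1{p-2}+\frac{21}{d(d+2)}+\frac4{d(d-2)}\le\frac1{p-2}+\frac{25}{d^2}.\tag{14}$$
Together with (13), this proves the first claim.

*The sharp upper bound.* Fix $\epsilon>0$. The calculation behind (12) also gives
$$\int_{|y|>\epsilon}\omega\le2\,\mathbb E\big[(\sqrt A-\sqrt B)^2;\ |\log(A/B)|>\epsilon\big].$$
Let $M=\max(|A-1|,|B-1|)$. We have $(\sqrt A-\sqrt B)^2\le4M^2$, and on the indicated event $M$ exceeds some $\eta=\eta(\epsilon)>0$.

By Lemmas 3 and 4, each of $A-1$ and $B-1$ is distributed as $\pm Y+r$ with $\mathbb Er^2=O(d^{-2})$. Also $\mathbb EY^4=O(d^{-2})$, and
$$(\pm Y+r)^2\,\mathbf 1\{|\pm Y+r|>\eta\}\le16Y^4/\eta^2+4r^2 .$$
Hence $\int_{|y|>\epsilon}\omega=O_\epsilon(d^{-2})$. By (13) and (14), $S\le g_\star e^{3\epsilon/2}/p+O_\epsilon(d^{-2})$, uniformly over batch patterns. Let $d\to\infty$ and then $\epsilon\to0$.

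*The lower bound.* Fix $0<\delta<m$, and take three batches
$$n_1=m-\delta,\qquad n_2=2\delta,\qquad n_3=v(n_1)/v'(m).$$
On the second batch, $c=v(n_1)$ and $\ell(u)=\log(v'(m)/v'(u))$. The Planner's budget is therefore $m$.

Evaluate $Y$ at $G=\beta(n_1)/v(n_1)$. Consider the schedule with $\varepsilon_1=1$ and $\varepsilon_3=0$ that collects, in period 2, the samples with $\ell(u)<-2Y$. By (5), it improves on Planner by
$$c\int_{m-\delta}^{m+\delta}\mathbb E\Big[\big(\mathbf 1\{\ell<-2Y\}-\mathbf 1\{\ell<0\}\big)\big(e^{-\ell}q_u-z_{n_1}\big)\Big]du.\tag{15}$$

Put $\lambda_u=v(n_1)^2/v(u)^2$. By Lemma 3, up to remainders of $L^2$ norm $O(1/d)$,
$$z_{n_1}=1+Y,\qquad\mathbb E[q_u\mid\mathcal F_{n_1}]=1-\lambda_uY .$$
The difference of indicators vanishes unless $|\ell|\le2|Y|$, an event of probability $O(\min\{1,d^{-2}\ell^{-4}\})$. By Cauchy–Schwarz, the remainders contribute $O(d^{-3/2})$ to (15).

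For the remaining terms, change variables from $u$ to $\ell$ and expand at $u=m$. For each value of $Y$ the integral is
$$\frac1{\ell'(m)}\int_0^{-2Y}\big(-y-(1+\lambda_m)Y\big)dy+O(|Y|^3)=\frac{2\lambda_mY^2}{\ell'(m)}+O(|Y|^3).$$
The implied constants depend only on $m$ and $\delta$. The error term also covers the case where $-2Y$ falls outside the range of $\ell$, since $|Y|$ is then bounded away from zero.

Thus (15) equals $c\lambda_m/(p\,\ell'(m))+O(d^{-3/2})$. The value $J^{\rm plan}$ does not depend on $d$. As $\delta\to0$, with $v=v(m)$,
$$c\lambda_m\to v,\qquad J^{\rm plan}\to m\frac{3+v}{1+v},\qquad\frac1{\ell'(m)}=\frac{2m}{1+3v^2}.$$
So $p$ times the relative improvement tends to $g(v(m))$ as $d\to\infty$ and then $\delta\to0$. Optimizing over $m$ gives $g_\star$.

Finally, MPC does at least as well as this schedule. It chooses $\varepsilon_1=1$, since exploration in the first period is free and strictly useful. In period 2 it solves the remaining adaptive problem exactly, because $\varepsilon_3=0$ is optimal whatever is observed. ∎

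### Proof of Theorem 7

*Upper bound.* Integration by parts shows that a stopping time $M\le n$ has regret
$$n-\int_0^n\mathbb E\big[\mathbf 1\{u<M\}(bq_u-cz_u)\big]du\ \ge\ n-\int_0^n\mathbb E(bq-cz)^+du .$$
The best constant $M$ has regret $P(n)=n-\int(b-c)^+$. Apply (12) with $(A,B)=(z,q)$, and then Lemma 5. This gives $S\le\frac14\int\omega=1-\mathbb E\sqrt{zq}$.

*The limit.* Let $\varphi$ be a continuous function on $\mathbb R^{d\times K}$, bounded between two positive constants. For large $n$, the time $M=\sqrt{n/2}\;\varphi(\beta(n^{1/4}))$ lies in $[n^{1/4},n]$ and is a stopping time. Since $Z_u$ is a submartingale and $v'(u)\le1/(2u^2)$, its regret is
$$\mathbb E[MZ_M]+n\,\mathbb E\int_M^\infty D_u\,du\ \le\ \mathbb E[MZ(\theta)]+\frac n2\,\mathbb E\int_M^\infty\frac{q_u}{u^2}\,du .$$
As $u\to\infty$, $q_u\to\Delta Z(\theta)$ in $L^1$. To see this, approximate $\Delta Z$ in Gaussian $L^1$ by bounded continuous functions, and note that $\beta(u)/v(u)$ is standard Gaussian and tends to $\theta$.

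Substituting $u=y\sqrt{n/2}$ and using $P(n)\sim\sqrt{2n}$, we obtain
$$\limsup_{n\to\infty}\,(1-S)\le\tfrac12\,\mathbb E\big[\varphi(G)z+q/\varphi(G)\big].$$
Let $\varphi$ approximate truncations of $\sqrt{\Delta Z/Z}$. The right side then tends to $\mathbb E\sqrt{zq}$. Lemma 3(a) gives the stated interval, whose endpoints coincide when $K=2$.

*Arbitrary batches.* For a batched schedule put $M=m_{T+1}$. The submartingale property gives $\sum_t\mathbb E[(1-\varepsilon_t)n_tZ_{m_t}]\le\mathbb E[(n-M)Z_M]$. Hence $J^{\rm ad}\ge r_dP(n)$. Since $m_t\le N_{t-1}$, we also have $J^{\rm ad}\ge\sum_tn_t(1-v(N_{t-1}))$.

Now run ETC with the budget that attains $P(n)$, and suppose that it ends in batch $j$. Its regret is at most $P(n)+n_j(1-v(N_{j-1}))\le(1/r_d+1)J^{\rm ad}$. ∎

### Proof of Theorem 8

*Drift and variances.* Let $y_x(u)=\beta(u)^\top x/f_x(u)$, a standard Gaussian vector. The process $f_x^kh_k(y_x)$ is a Hermite martingale, so $f_xh_k(y_x)$ has drift $(1-k)f_x'h_k(y_x)$. We have $Z_u=\sum_k\mathbb E_X[f_Xh_k(y_X)]$. Define
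$$D_u=\sum_k(1-k)\,\mathbb E_X[f_X'h_k(y_X)].$$
For $k\ge2$, $(k-1)|\rho|^k\le\rho^2/(1-|\rho|)$. By (3) and (4), both series converge in $L^2$, and
$$\operatorname{Var}z_u,\ \operatorname{Var}q_u\ \le\ \kappa/h_0^2\ \le\ \nu:=\pi\kappa .$$
The partial sums for $D_u$ have $L^2$ norm at most $\sqrt{1+\nu}\,V'(u)$, which is integrable in $u$. Hence $Z_u-\int_0^uD$ is a martingale. Since $Z_u$ is a submartingale, uniqueness of the Doob–Meyer decomposition gives $D\ge0$ almost everywhere. So Assumption 1 holds.

*One sample.* Let $\psi(y)=\min\{\sqrt\nu,\ 4\nu/\min(y,1)\}$. For nonnegative variables $A,B$ of mean one and variance at most $\nu$,
$$\mathbb E(A-e^yB)^+\le\psi(y)\qquad(y\ge0).\tag{16}$$
Indeed, the left side is nonincreasing in $y$ and is at most $\sqrt\nu$ at $y=0$. For $0<y\le1$, the inequality $t^+\le(t+a)^2/(4a)$ with $a=e^y-1$ bounds it by $\nu(1+e)^2/(4y)\le4\nu/y$.

In (2), let $E_1=E\cap\{\sigma=\underline u\}$, $E_2=E\cap\{\sigma=u\}$ and $E_0=E^c$. If $b\le c$, then (16) and $V(u)\ge c$ bound (2) by
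$$\mathbb E(bq_u-Z_{\underline u})^++\mathbb E(bq_u-Z_u)^+\le2b\,\psi(\ell).$$
If $b>c$, then (2) equals
$$\mathbb E[\mathbf 1_{E_0}(Z_{\underline u}-bq_u)]+\mathbb E[\mathbf 1_{E_2}(Z_{\underline u}-Z_u)].\tag{17}$$
Put $y=\min(|\ell|/2,1)$. There are two cases.

- If $V(u)\ge e^yc$, then (16) bounds (17) by $2c\,\psi(y)$.
- If $V(u)<e^yc$, then $b\ge e^yV(u)$. Since $E_0\cup E_2\in\mathcal F_{\underline u}$, replacing $Z_{\underline u}$ by $Z_u$ can only increase (17). So (17) is at most $\mathbb E(Z_u-bq_u)^+\le V(u)\psi(y)\le3c\,\psi(y)$.

In every case we may take $\mathrm{ex}(u)=3\min(b,c)\,\psi(|\ell|/2)$.

*Summing over samples.* For every $u\le n$,
$$nV(\infty)-\int_0^ub=\sum_tn_t\,L(\min(u,N_{t-1}))\ge(n-\overline u)L(u).$$
Let $J_0=nV(\infty)-\int_0^nb\ge0$. Proposition 2(a) gives $J^{\rm plan}=J_0+\int_0^n\min(b,c)$. Since $c/b$ is nondecreasing,
$$J^{\rm plan}\ge\min(1,e^{\ell(u)})\Big(J_0+\int_u^nb\Big)\ge\min(1,e^{\ell(u)})\,(n-\overline u)L(u).$$
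Log-convexity of $L$ gives $\ell'\ge V'/L$. We conclude that
$$\frac{\min(b,c)}{\ell'}\le J^{\rm plan},\qquad\int_0^n\min(b,c)\,du\le J^{\rm plan}.$$
Use the first inequality where $|\ell|\le2$ and the second elsewhere. Proposition 2(b) gives
$$S\le12\int_0^1\psi(y)\,dy+3\psi(1).$$
If $\nu\le1/16$, the right side equals $60\nu+24\nu\log(1/(16\nu))$. Otherwise $S\le1\le16\nu$. ∎
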